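\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{A}
\newtheorem*{moments}{Moment inequalities}
\newtheorem*{fano}{Varshamov--Gilbert and Fano bounds}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathscr{R}_n}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Lev}{\mathscr{V}_\beta}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{High frequency minimax rates for the diffusion coefficient\\
when the L\'evy measure is known}
\author{Claude}
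\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary solution of $dX=b(X)dt+\sigma(X)dW+\xi(X)dL$ is sampled $n$ times
with step $\Delta=n^{-a}$, $1/2<a<1$. The functions $\sigma^2$ and $\xi^2$ are
unknown, bounded away from zero, and H\"older of orders $\alpha\ge2$ and
$s\ge1$. The L\'evy measure $\nu$ of $L$ is known, and
$\int(|z|^\beta+z^4)\nu(dz)$ is bounded, with $1\le\beta<2$. Put
$\gamma=3(2-\beta)/(4-\beta)$. For the least favourable $\nu$, we show that the
minimax squared risk for $\sigma^2$ is at least of order
\[
n^{-\frac{2\alpha}{2\alpha+1}}+\min\Big\{(n\Delta^{1-\gamma})^{-\frac{2\alpha}{2\alpha+1}},\
\Delta^{\gamma}(n\Delta)^{-\frac{2s}{2s+1}}\Big\}.
\]
An explicit, non-adaptive estimator attains this order if $a(s+\gamma)>1$,
which always holds for $s\ge2$. So for $\beta>1$, exact knowledge of the law of
$L$ does not in general restore the rate of the model without jumps. A single
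L\'evy measure, independent of $n$, produces the second term along a
subsequence, up to a logarithm.
\end{abstract}

\renewcommand{\abstractname}{R\'esum\'e}
\begin{abstract}
On estime le coefficient de diffusion d'une diffusion \`a sauts stationnaire et
elliptique, \'echantillonn\'ee au pas $n^{-a}$, $1/2<a<1$, lorsque la mesure de
L\'evy est connue et le coefficient de sauts inconnu. Sous les hypoth\`eses
ci-dessus, on minore le risque minimax pour la mesure la moins favorable. La
borne est atteinte d\`es que $a(s+\gamma)>1$.
\end{abstract}

\section{Introduction}

Let $(X_t)_{t\ge0}$ be a stationary solution of
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\xi(X_{t^-})\,dL_t .
\end{equation}
Here $W$ is a Brownian motion and $L$ is an independent L\'evy martingale
without Gaussian part. Its L\'evy measure $\nu$ is normalised by
$\int z^2\nu(dz)=1$ and satisfies $\int|z|^\beta\nu(dz)<\infty$ for some
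$\beta\in[1,2)$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, with
$\Delta\to0$ and $T=n\Delta\to\infty$. The target is $\sigma^2$ on $A=[0,1]$.

Without jumps, the optimal squared risk for a function of smoothness $\alpha$
is $n^{-2\alpha/(2\alpha+1)}$ \citep{hoffmann,cgr}. With jumps, it is usual to
discard the large increments \citep{mancini}. \citet[Theorems 8 and
10]{schmisser} does so in a least-squares contrast. Her risk bound is the
jump-free one plus a remainder $\Delta^{1-\beta/2}\ln^4n$, and her simulations
show a bias due to the small jumps that pass the threshold. Some loss is
unavoidable if $\nu$ is unknown. For $\Delta=1/n$ and $\beta>1$, \citet{jr}
bound the squared error for the integrated volatility from below by
$(n\ln n)^{\beta-2}$, by comparing two different L\'evy measures.

The available results suggest that this loss disappears once the law of the
jumps is specified. For $\sigma W+\xi L$ with constant coefficients,
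\citet{aj07} estimate $\sigma$ as precisely as without jumps when the law of
$\xi L$ is known. In the examples of \citet{aj08}, an unknown scale $\xi$ does
not change this. If the small jumps are close to stable ones, their bias can be
removed: see \citet{jt}, \citet{ag}, \citet{mies} and, for spot volatility,
\citet{bfz}. \citet{bc} obtain the rate $\sqrt n$ for a diffusion parameter in
an equation with locally stable jumps of unknown scale and index.

We ask what is left of Schmisser's remainder when $\nu$ is arbitrary but
\emph{exactly known}, while $\xi$ remains unknown. A lower bound in this setting
applies to every threshold, penalty or bias correction that can be computed
from $\nu$. Suppose that $\sigma^2$ and $\xi^2$ are bounded away from zero and
H\"older of orders $\alpha\ge2$ and $s\ge1$, that
$\int(|z|^\beta+z^4)\nu(dz)$ is bounded, and that $\Delta=n^{-a}$ with
$1/2<a<1$. For the worst $\nu$, we prove that the minimax risk is at least of
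order
\begin{equation}\label{eq:rate}
n^{-\frac{2\alpha}{2\alpha+1}}+\min\Big\{(\Delta^\gamma/T)^{\frac{2\alpha}{2\alpha+1}},\
\Delta^{\gamma}T^{-\frac{2s}{2s+1}}\Big\},\qquad
\gamma=\frac{3(2-\beta)}{4-\beta}.
\end{equation}
It is exactly of this order if $a(s+\gamma)>1$. For every $\beta>1$, the second
term dominates by a power of $n$ when $\alpha$ is large enough. We know of no
earlier lower bound for $\sigma^2$ exceeding the jump-free rate when $\nu$ is
known.

The exponent $\gamma$ has the following origin. Let $L$ have Gaussian jumps at
a rate of order one, and jumps $\pm r$ at rate $r^{-\beta}$, with
$r\ll\sqrt\Delta$. The latter carry the variance $v_1=r^{2-\beta}$. Replace
$(\sigma^2,\xi^2)$ by $(\sigma^2-v_1f,\xi^2+f)$. The large jumps reveal this
change with information $\Delta f^2$ per observation. The fourth cumulant of
the small jumps reveals it with information $(r^{4-\beta}f/\Delta)^2$. The two
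are equal for $r^{4-\beta}=\Delta^{3/2}$, and then $v_1^2=\Delta^\gamma$. No
other measure does worse, because jumps of different sizes contribute to the
fourth cumulant with the same sign. Our estimator recovers $\xi$ from a
truncated version of this cumulant, and then subtracts the variance of the
small jumps.

Several ingredients are borrowed. Small jumps are made to imitate Brownian
motion as in \citet{jr}. We compare transition kernels with the exponential
weights of \citet{davies} and with an entropy computation from
\citet{talagrand}. Logarithms of empirical characteristic functions are used at
several frequencies by \citet{br} and \citet{jt}. Two time steps are combined
to cancel a bias by \citet{bull}, and the reduction to a regression by fine
binning follows \citet{bcz}.

Section~\ref{sec:model} lists the assumptions. Section~\ref{sec:lower} contains
the lower bound and Section~\ref{sec:upper} the estimator.
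Section~\ref{sec:examples} treats fixed L\'evy measures. All proofs are in
Section~\ref{sec:proofs}.

\section{Model}\label{sec:model}

Throughout, we fix
\[
\alpha\ge2,\quad s\ge1,\quad 1\le\beta<2,\quad 1/2<a<1,\quad K\ge6,
\]
and we set $\Delta=n^{-a}$ and $T=n\Delta$. Unless otherwise stated, the
constants $c,C>0$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$
depend only on these five numbers, and $n$ exceeds a threshold depending only
on them. For $\alpha=k+\alpha'$ with $k$ an integer and $0<\alpha'\le1$, let
$\norm f_{C^\alpha}$ be the maximum of
$\norm f_\infty,\dots,\norm{f^{(k)}}_\infty$ and of the $\alpha'$-H\"older
constant of $f^{(k)}$ on $\R$. Thus $s=1$ below is Schmisser's Lipschitz
condition on $\xi$.

\begin{assumption}
The triple $(b,\sigma,\xi)$ belongs to the set $\Theta$ defined as follows.
\begin{enumerate}
\item $b$ is $K$-Lipschitz, $|b(0)|\le K$, and $xb(x)\le K-x^2/K$ for all $x$.
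\item $\sigma,\xi\ge K^{-1/2}$, $\norm{\sigma^2}_{C^\alpha}\le K$ and
$\norm{\xi^2}_{C^s}\le K$.
\end{enumerate}
\end{assumption}

\begin{assumption}
The L\'evy measure belongs to the set $\Lev$ defined by $\int z^2\nu(dz)=1$ and
$\int(|z|^\beta+z^4)\nu(dz)\le K$.
\end{assumption}

The solution of \eqref{eq:sde} is a Feller process, and its generator satisfies
$\gen x^2\le4K-2x^2/K$. Hence an invariant law $\pi$ exists, and every
invariant law has a second moment bounded by $C$. Uniqueness follows from the
first part of Lemma~\ref{lem:design}, which excludes mutually singular
invariant laws.

\begin{assumption}
$X_0$ has law $\pi$ and is independent of $(W,L)$.
\end{assumption}

These three assumptions are in force in all that follows. We write $(\F_t)$ for
the filtration of $(X_0,W,L)$, $\norm\cdot$ and $\langle\cdot,\cdot\rangle$ for
the norm and scalar product of $L^2(A)$, and
$\norm f_n^2=n^{-1}\sum_{k=1}^n(f^2\one_A)(X_{k\Delta})$. The minimax risk with
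known L\'evy measure is
\[
\Risk(\nu)=\inf_{\hat\sigma^2}\ \sup_{(b,\sigma,\xi)\in\Theta}
\E\norm{\hat\sigma^2-\sigma^2}^2 ,
\]
where the estimator may depend on $\nu$. With $\theta_p=2p/(2p+1)$ and
\[
\psi(w,N)=\min\big\{(w/N)^{\theta_\alpha},\ wN^{-\theta_s}\big\},
\]
the rate \eqref{eq:rate} is $n^{-\theta_\alpha}+\psi(\Delta^\gamma,T)$.

We use the inequalities of Kunita \citep[Theorem 4.4.23]{applebaum} and of
Rosenthal \citep[Theorem 2.12]{hh}.

\begin{moments}
For $p\ge2$, a predictable process $H$, and a L\'evy martingale $L$ without
Gaussian part and with L\'evy measure $\nu$,
\[
\E\Big|\int_0^tH\,dL\Big|^p\le C_p\,\E\Big[\Big(\int_0^tH_u^2du\int z^2\nu(dz)\Big)^{p/2}
+\int_0^t|H_u|^pdu\int|z|^p\nu(dz)\Big].
\]
For martingale differences $d_k$ with respect to a filtration $(\mathscr G_k)$,
\[
\E\Big|\sum d_k\Big|^4\le C\,\E\Big[\Big(\sum\E(|d_k|^2\mid\mathscr G_{k-1})\Big)^2+\sum|d_k|^4\Big].
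\]
\end{moments}

In particular, for a starting point $x\in A$ and $t\le2\Delta$,
\begin{equation}\label{eq:mom}
\E_x(X_t-x)^2+\E_x(X_t-x)^4\lesssim\Delta .
\end{equation}

Let $J$ be the power of two in $[\sqrt n,2\sqrt n)$. Divide $A$ into intervals
$I_1,\dots,I_J$ of length $1/J$, with centres $x_1,\dots,x_J$.

\begin{lem}\label{lem:design}
\begin{enumerate}
\item On $A$, $\pi(dx)\ge c\,dx$.
\item There is $c_0>0$ with the following property. Let
$m=\lfloor c_0n/J\rfloor$, and let $\Omega_n$ be the event that each $I_i$
contains $X_{k\Delta}$ for at least $m$ even indices $k\in[2,n-2]$. Then
$\PP(\Omega_n^c)\lesssim1/n$.
\end{enumerate}
\end{lem}

\section{Lower bound}\label{sec:lower}

\subsection{Comparison of two models}

Consider a L\'evy measure $\nu=\nu_0+\nu_1$ with $\int z^2\nu(dz)=1$, where
\begin{itemize}
\item $\nu_0(dz)=\Lambda e^{-V(z)}dz$, $e^{-V}$ is an even probability density,
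and $V$ is twice continuously differentiable with $|V''|\le\kappa$;
\item $\nu_1$ is symmetric and carried by $[-r,r]$.
\end{itemize}
Put $v_1=\int z^2\nu_1(dz)$. Let $f$ and $f_0$ have bounded derivatives of all
orders, with
\begin{equation}\label{eq:f}
\norm{f^{(k)}}_\infty\le\varepsilon\Delta^{-k/2},\qquad
\norm{f_0^{(k)}}_\infty\le\varepsilon_0\Delta^{-k/2},\qquad0\le k\le8 .
\end{equation}
Let $P_\Delta$ be the transition kernel over time $\Delta$ for
\begin{equation}\label{eq:alt}
b(x)=-x,\qquad\sigma^2=1+f_0-v_1f,\qquad\xi^2=1+f,
\end{equation}
and let $P^0_\Delta$ be the kernel for $f=f_0=0$. We write $\KL$ for the
Kullback--Leibler divergence.

\begin{prop}\label{prop:kl}
There are absolute constants $c,C>0$ such that, if $\Delta$, $\varepsilon$,
$\varepsilon_0$, $v_1$ and $r/\sqrt\Delta$ are at most $c$, then for all
$x\in\R$,
\[
\KL\big(P_\Delta(x,\cdot),P^0_\Delta(x,\cdot)\big)\le
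C\Big[\varepsilon_0^2+\varepsilon^2\frac{v_1^2r^4}{\Delta^2}
+(\Lambda+\kappa)\Delta(\varepsilon^2+\varepsilon_0^2)+e^{-c\Delta/r^2}\Big].
\]
\end{prop}

This bound concerns the exact kernels, so no Euler error enters the lower
bound.

\subsection{A least favourable L\'evy measure}

For $\beta>1$, let $\mu_0$ be the standard Gaussian law and set
\begin{equation}\label{eq:nun}
r=\Delta^{3/(8-2\beta)},\qquad
\nu^{(n)}=(1-r^{2-\beta})\mu_0+\tfrac12r^{-\beta}(\delta_r+\delta_{-r})\in\Lev .
\end{equation}
Then $r^{2-\beta}=\Delta^{\gamma/2}$ and $r^{4-\beta}=\Delta^{3/2}$, and
$\Delta/r^2=\Delta^{-(\beta-1)/(4-\beta)}$ is a positive power of $n$. For
$f_0=0$, Proposition~\ref{prop:kl} bounds the divergence over $n$ steps by
$CT\varepsilon^2+o(1)$, while $\sigma^2$ moves by $\Delta^{\gamma/2}f$. We
combine this with two classical facts \citep[Section 2.6]{tsybakov}.

\begin{fano}
For $D\ge8$ there are vectors $w_0=0,w_1,\dots,w_M$ in $\{0,1\}^D$, with
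$M\ge2^{D/8}$, any two of which differ in at least $D/8$ places.

If $M\ge2$ and $\KL(\mathbb Q_j,\mathbb Q_0)\le(\ln M)/16$ for $1\le j\le M$,
then every test between $\mathbb Q_0,\dots,\mathbb Q_M$ errs, under one of
these laws, with probability at least an absolute positive constant.
\end{fano}

\begin{thm}\label{thm:lower}
For $\alpha\ge2$, $s\ge1$, $1\le\beta<2$ and $1/2<a<1$,
\[
\sup_{\nu\in\Lev}\Risk(\nu)\gtrsim n^{-\theta_\alpha}+\psi(\Delta^\gamma,T).
\]
This remains true if the drift is known to be $b(x)=-x$, and if
$\norm\cdot$ is replaced by the empirical norm $\norm\cdot_n$.
\end{thm}

\begin{rem}
The loss is already present for constant coefficients. Take $\beta>1$,
$\nu=\nu^{(n)}$, $f_0=0$ and $f\equiv c/\sqrt T$. Proposition~\ref{prop:kl},
Lemma~\ref{lem:design} and the two-point method bound the squared risk for the
number $\sigma^2$ from below by
\[
c\,\Delta^\gamma/T=c\,n^{-1}\Delta^{-2(\beta-1)/(4-\beta)} .
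\]
One unknown scale parameter therefore rules out a rate $\sqrt n$ holding
uniformly over the known measures $\nu\in\Lev$.
\end{rem}

\section{Estimation of $\sigma^2$}\label{sec:upper}

Now $\nu$ is any element of $\Lev$, possibly asymmetric or singular. In
integrals against $\nu(dz)$ we write $y=z/\sqrt\Delta$. The risk will depend on
$\nu$ through
\[
v=\Delta\int(y^2\wedge|y|)\,\nu(dz),\qquad
q=\Delta\int(y^4\wedge|y|)\,\nu(dz),\qquad N=nq^2 .
\]
The number $v$ is the size of the bias caused by the jumps, and $N$ is the
effective sample size with which we estimate $\xi$.

\begin{lem}\label{lem:vq}
We have $\sqrt\Delta\lesssim q\le v\le1$, $v\lesssim\Delta^{1-\beta/2}$ and
$v\lesssim(\Delta q)^{\gamma/3}$.
\end{lem}

\subsection{Two regression functions}

Put $\Psi(u)=\Delta\int(e^{iuy}-1-iuy)\nu(dz)$ and
\[
Q(x,u)=iu\sqrt\Delta\,b(x)-\tfrac12u^2\sigma^2(x)+\Psi(\xi(x)u),\qquad
\phi_t(x,u)=\E_x\,e^{iu(X_{t\Delta}-x)/\sqrt\Delta}.
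\]
The function $\phi_t$ is close to $e^{tQ}$. The leading error cancels when the
steps $\Delta$ and $2\Delta$ are combined. Let $c_1=e^{-2K}/4$.

\begin{lem}\label{lem:phi}
For $x,x'\in A$, $|u|\le1$ and $t\in\{1,2\}$,
\begin{gather*}
|\phi_t(x,u)|\ge2c_1,\quad|\phi_t(x,u)-1|\lesssim|u|,\quad
|\phi_t(x,u)-\phi_t(x',u)|\lesssim|u||x-x'|,\\
\big|2\ln|\phi_1(x,u)|-\tfrac12\ln|\phi_2(x,u)|-\re Q(x,u)\big|
\lesssim|u|(\Delta+v\Delta^{s/2}).
\end{gather*}
\end{lem}

Fix once and for all a smooth even function $\omega_1$, supported in $[-1,1]$,
such that $\chi(y)=\int\omega_1(u)\cos(uy)du$ is nonnegative and $\chi(0)=1$.
The convolution square of a smooth even density on $[-1/2,1/2]$ will do. Set
$\omega_2=-\omega_1''$ and, for $j=1,2$,
\[
G_j(y)=\int\omega_j(u)\frac{1-\cos uy}{u^2}du,\qquad
F_j(t)=2\Delta\int G_j(ty)\,\nu(dz).
\]
Since $\int\omega_1=1$ and $\int\omega_2=0$,
\begin{equation}\label{eq:reg}
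-2\int\frac{\omega_j(u)}{u^2}\re Q(x,u)\,du=\sigma^2(x)\one_{j=1}+F_j(\xi(x)).
\end{equation}
We have $G_1''=\chi$ and $G_2''=y^2\chi$, where $\chi\ge0$ is a Schwartz
function. Hence $|y^kG_j^{(k)}(y)|\le C_k(y^{2j}\wedge|y|)$ for all $k\ge0$,
and $yG_2'(y)\asymp y^4\wedge|y|$. On $[K^{-1/2},K^{1/2}]$ this gives
\begin{equation}\label{eq:F}
|F_1^{(k)}|\le C_kv\quad(k\ge0),\qquad F_2'\asymp q,\qquad|F_2''|\lesssim q .
\end{equation}
So $F_2$ is invertible on this interval, whatever $\nu$ is. Let
$\Phi=F_1\circ(F_2/q)^{-1}$, extended to $\R$ by its tangents at the two
endpoints. This function is known. By \eqref{eq:F}, the supremum norm and the
Lipschitz constant of $\Phi'$ are $O(v)$.

We estimate \eqref{eq:reg} on each $I_i$. Let $\mathcal K_i$ be the set of the
first $m$ even indices $k\in[2,n-2]$ with $X_{k\Delta}\in I_i$, or of all of
them if there are fewer. Put $\ell(z)=\ln(|z|\vee c_1)$ and
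\[
U_{k,t}=\frac{X_{(k+t)\Delta}-X_{k\Delta}}{\sqrt\Delta},\qquad
\hat\phi_{t}(x_i,u)=\frac1m\sum_{k\in\mathcal K_i}e^{iuU_{k,t}} .
\]
For $x\in I_i$, define
\[
Y_j(x)=-2\int_{1/n\le|u|\le1}\frac{\omega_j(u)}{u^2}
\Big[2\ell\big(\hat\phi_1(x_i,u)\big)-\tfrac12\ell\big(\hat\phi_2(x_i,u)\big)\Big]du .
\]

\begin{lem}\label{lem:Y}
On $\Omega_n$,
\[
Y_1=\sigma^2+F_1(\xi)+\zeta_1+\eta_1,\qquad Y_2=F_2(\xi)+\zeta_2+\eta_2,
\]
where $\E(\norm{\eta_j}^2\one_{\Omega_n})\lesssim(n^{-1}+v^2\Delta^s)\ln^2n$
and, for every deterministic $\varphi$,
\[
\E\langle\zeta_j,\varphi\rangle^2\lesssim\frac{\norm\varphi^2}n,\qquad
\E\langle\zeta_j,\varphi\rangle^4\lesssim\frac{\norm\varphi^4}{n^2}
+\frac{\norm\varphi_{L^4}^4}{n^3\Delta}.
\]
\end{lem}

\subsection{The estimator and its risk}

Let $[x]$ be the largest power of two not exceeding $x$. Set $D_3=[N^{1/3}]$
and
\[
\begin{cases}
D_1=D_2=[(N/v^2)^{\frac1{2\alpha+1}}]&\text{if }(N/v^2)^{\frac1{2\alpha+1}}\le N^{\frac1{2s+1}},\\
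D_1=[n^{\frac1{2\alpha+1}}],\quad D_2=[N^{\frac1{2s+1}}]&\text{otherwise.}
\end{cases}
\]
Since $N/v^2\le n$, we have $D_2\le D_1\wedge D_3$. Let $\Pi_l$ be the
orthogonal projection of $L^2(A)$ on the piecewise polynomials of degree at
most $\lceil\alpha\vee s\rceil$ on the regular partition with $D_l$ cells. On
$\Omega_n$ the estimator is
\[
\hat\sigma^2=\Pi_1Y_1-\Pi_2\,\Phi(\Pi_3Y_2/q),
\]
and outside $\Omega_n$ it is zero.

\begin{thm}\label{thm:upper}
Uniformly over $\Theta$ and $\Lev$,
\[
\E\norm{\hat\sigma^2-\sigma^2}^2\lesssim n^{-\theta_\alpha}+\psi(v^2,N)
+\frac{v^4}{q^2}\Delta^s\ln^2n .
\]
The last term can be omitted if $s\ge2$.
\end{thm}

The worst case of this bound matches Theorem~\ref{thm:lower}.

\begin{thm}\label{thm:main}
Let $\alpha\ge2$, $s\ge1$, $1\le\beta<2$, $1/2<a<1$ and $a(s+\gamma)>1$. Then
\[
\sup_{\nu\in\Lev}\Risk(\nu)\asymp n^{-\theta_\alpha}+\psi(\Delta^\gamma,T).
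\]
\end{thm}

\begin{rem}\label{rem:table}
Put $e_1=(1-a+a\gamma)\theta_\alpha$ and $e_2=a\gamma+(1-a)\theta_s$. The rate
in Theorem~\ref{thm:main} has three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
condition&squared risk\\
\hline\hline
$\theta_\alpha\le e_2$&$n^{-2\alpha/(2\alpha+1)}$\\
\hline
$e_1\le e_2\le\theta_\alpha$&$\Delta^{3(2-\beta)/(4-\beta)}(n\Delta)^{-2s/(2s+1)}$\\
\hline
$e_2\le e_1$&$\big(n\Delta^{2(\beta-1)/(4-\beta)}\big)^{-2\alpha/(2\alpha+1)}$\\
\hline
\end{tabular}
\end{center}
For $\beta=1$ the jump-free rate always holds. For $s=\alpha$ it holds if and
only if $\beta\le(4\alpha+6)/(4\alpha+3)$. For $\alpha=2$, $s=1$, $\beta=3/2$
and $a=3/4$, the minimax risk is of order $n^{-37/60}$. In this case the
jump-free risk is $n^{-4/5}$ and Schmisser's remainder is $n^{-3/16}\ln^4n$.

Unlike her estimator, ours uses $\nu$, $\alpha$ and $s$. We do not determine
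the exact rate when $a\le1/2$ or $a(s+\gamma)\le1$.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Regular L\'evy measures}

Let $\nu\in\Lev$ be fixed, and suppose that $t^{\beta'}\nu(|z|>t)$ stays
between two positive constants as $t\to0$, for some $\beta'\in[0,2)$. Compound
Poisson and tempered stable processes have this property. With constants
depending on $\nu$,
\[
v-q\le\int_{|z|\le\sqrt\Delta}z^2\nu(dz)\lesssim\Delta^{1-\beta'/2}
\lesssim\Delta\,\nu(|z|>\sqrt\Delta)\le q .
\]
Thus $v^2/N\lesssim1/n$. For $s\ge2$, Theorem~\ref{thm:upper} gives the
jump-free risk $n^{-\theta_\alpha}$, however close $\beta'$ is to $2$. High
activity alone does not cause the loss in Theorem~\ref{thm:lower}.

\subsection{A lacunary L\'evy measure}

The measure \eqref{eq:nun} changes with $n$, whereas \citet{schmisser} works
with a fixed measure. The lower bound extends to that setting along a
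subsequence. For $s\ge2$, a polynomial loss cannot occur for all $n$.

\begin{thm}\label{thm:fixed}
\begin{enumerate}
\item Let $1<\beta<2$. There is a symmetric $\nu^*\in\Lev$, independent of $n$,
with Gaussian tails and Blumenthal--Getoor index $\beta$, such that
\[
\Risk(\nu^*)\ge\psi(\Delta^\gamma,T)/\ln n\quad\text{for infinitely many }n .
\]
The same holds for the empirical norm.
\item If $s\ge2$, then $\liminf_nn^{\theta_\alpha}\Risk(\nu)<\infty$ for every
$\nu\in\Lev$.
\end{enumerate}
\end{thm}

The measure $\nu^*$ meets all the conditions that Schmisser imposes on $\nu$.
If $s\ge2$ and $e_2<\theta_\alpha$, the two parts together show that
$\ln\Risk(\nu^*)/\ln n$ does not converge. The minimax risk of this fixed model
has no exponent.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:kl}}

In this proof all constants are absolute. Put $\varrho=r/\sqrt\Delta$ and
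$\varepsilon_*=\varepsilon_0+\varepsilon v_1\varrho^2$. Write $L=L^0+L^1$
according to $\nu=\nu_0+\nu_1$. By symmetry, $L^0$ is a compound Poisson
process without drift. Let $X$ and $X^0$ be the two solutions started from $x$
and driven by the same $(W,L)$. Let $\mathcal B$ be the event that $L^0$ jumps
in $(0,\Delta]$. Since $\KL$ is jointly convex, we may condition on
$\mathcal B^c$ and on $\mathcal B$, and average the two bounds.

We use the following standard facts \citep[Chapters 3 and 4]{kunita}. If the
coefficients have bounded derivatives of all orders and the driving jumps are
bounded, then the solution is smooth in its starting point. Its derivatives
solve the differentiated equations and have moments of all orders, uniformly in
that point. Moreover, the backward Kolmogorov equation holds for smooth
terminal values with bounded derivatives.

\subsubsection*{No large jump: the generators.}

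Given $\mathcal B^c$, the equations are driven by $W$ and $L^1$. Consider
$\tilde X_t=(e^{t\Delta}X_{t\Delta}-x)/\sqrt\Delta$ for $0\le t\le1$. Here $y$
denotes the state of $\tilde X$. Set
\[
\tilde f(y)=f\big(e^{-t\Delta}(x+\sqrt\Delta y)\big),\qquad
\tilde z=e^{t\Delta}z/\sqrt\Delta,\qquad
\xi_\vartheta=(1+\vartheta\tilde f)^{1/2},
\]
and define $\tilde f_0$ like $\tilde f$. By \eqref{eq:f}, the derivatives of
$\tilde f$ and $\tilde f_0$ of orders $0$ to $8$ are bounded by $\varepsilon$
and $\varepsilon_0$. The generator of $\tilde X$ is
\[
\gen_tu=\frac{e^{2t\Delta}}2(1+\tilde f_0-v_1\tilde f)u''
+\Delta\int\big[u(y+\tilde z\xi_1)-u(y)-\tilde z\xi_1u'(y)\big]\nu_1(dz).
\]
Let $\gen^0_t$ be the generator for $f=f_0=0$, and let $P_{t,t'}$ and
$P^0_{t,t'}$ be the corresponding transition operators.

Write $\norm\cdot_k$ for the norm of the Sobolev space $H^k(\R)$, defined by
the Fourier weight $(1+|\cdot|^2)^k$. Put
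$\norm u_{k,\lambda}=\norm{e^{-\lambda y}u}_k$, always with
$|\lambda|\le1/\varrho$. For $\tau,\vartheta\in[0,1]$ and $|z|\le r$, the
function $d=\tau\tilde z\xi_\vartheta$ and its first eight derivatives are
bounded by $C\varrho$. Conjugation by $e^{-\lambda y}$ turns the operator
$u\mapsto u(y+d(y))$ into $w\mapsto e^{\lambda d}w(y+d(y))$. The adjoint of the
latter is
\[
w\mapsto\big(e^{\lambda d}w/(1+d')\big)\circ(\mathrm{id}+d)^{-1}.
\]
By the chain rule, both are bounded on $H^k$ for $0\le k\le6$. By duality,
\begin{equation}\label{eq:shift}
\norm{u(\cdot+d(\cdot))}_{k,\lambda}\le C\norm u_{k,\lambda},\qquad|k|\le6 .
\end{equation}

By Taylor's formula, the jump part of $\gen_tu$ equals
\[
e^{2t\Delta}\xi_1^2\int z^2\int_0^1(1-\tau)u''(y+\tau\tilde z\xi_1)\,d\tau\,\nu_1(dz).
\]
Hence $\gen_t=(\frac12+R_t)\partial^2$, where $R_t$ has norm at most
$C(\Delta+\varepsilon_0+v_1)\le1/8$ for $\norm\cdot_{k,\lambda}$, $|k|\le6$.

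Now replace $\xi_1$ by $\xi_\vartheta$ in the jump part and differentiate in
$\vartheta$. This gives
\begin{multline*}
2e^{-2t\Delta}(\gen_t-\gen_t^0)u=\tilde f_0u''\\
+\tilde f\int z^2\int_0^1\!\!\int_0^1
\big[u''(y+\tau\tilde z\xi_\vartheta)-u''(y)\big]d\tau\,d\vartheta\,\nu_1(dz).
\end{multline*}
The term $-u''(y)$ in the bracket comes from the term $-v_1f$ in $\sigma^2$.
The bracket equals
$d\,u'''(y)+d^2\int_0^1(1-\tau')u^{(4)}(y+\tau'd)\,d\tau'$. Its first term is
odd in $z$ and integrates to zero. By \eqref{eq:shift},
\begin{equation}\label{eq:diff}
\norm{(\gen_t-\gen^0_t)u}_{k,\lambda}\le
C\varepsilon_*(1+|\lambda|)^4\norm u_{k+4,\lambda},\qquad-4\le k\le1 .
\end{equation}

\subsubsection*{No large jump: a smoothing estimate.}

Let $\mathcal S$ be the set of smooth functions that decay, with all their
derivatives, faster than any exponential. The generators preserve $\mathcal S$.
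So do the transition operators, by the facts recalled above and
Cauchy--Schwarz, because the increments of $\tilde X$ have all exponential
moments, uniformly in the starting point.

For $\varphi\in\mathcal S$, the function $w_t=e^{-\lambda y}P_{t,t'}\varphi$
solves $-\partial_tw=(\frac12+R)(\partial+\lambda)^2w$, where
$R=e^{-\lambda y}R_te^{\lambda y}$. For $-4\le k\le5$,
\[
\langle w,(\partial+\lambda)^2w\rangle_k=-\norm w_{k+1}^2+(1+\lambda^2)\norm w_k^2 .
\]
Using $|\langle w,Rw''\rangle_k|\le\norm w_{k+1}\norm{Rw''}_{k-1}$, and
Cauchy--Schwarz in $H^k$ for the two other terms, we get
\[
2|\langle w,R(\partial+\lambda)^2w\rangle_k|
\le\tfrac14\big(\norm w_{k+1}+|\lambda|\norm w_k\big)^2
\le\tfrac12\norm w_{k+1}^2+\tfrac12\lambda^2\norm w_k^2 .
\]
Therefore $E_k(t)=e^{-(1+3\lambda^2/2)(t'-t)}\norm{w_t}_k^2$ satisfies
$E_k'\ge E_{k+1}/2$. In particular each $E_k$ is nondecreasing, and
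$(t'-t)E_{k+1}(t)\le2E_k(t')$ for $k\le4$. Dividing $[t,t']$ into equal parts,
we obtain for $-4\le j\le k\le5$
\begin{equation}\label{eq:smooth}
\norm{P_{t,t'}\varphi}_{k,\lambda}\le
C(t'-t)^{-(k-j)/2}e^{3\lambda^2(t'-t)/4}\norm\varphi_{j,\lambda}.
\end{equation}
The same bound holds for $P^0_{t,t'}$.

\subsubsection*{No large jump: the divergence.}

It\^o's formula gives
\[
(P_{0,1}\varphi-P^0_{0,1}\varphi)(0)=
\int_0^1\big(P_{0,t}(\gen_t-\gen^0_t)P^0_{t,1}\varphi\big)(0)\,dt .
\]
We have $|u(0)|\le C\norm u_{1,\lambda}$. Apply \eqref{eq:smooth},
\eqref{eq:diff} and \eqref{eq:smooth} in turn. For $t\le1/2$ use the Sobolev
indices $0\to5\to1\to1$, and for $t>1/2$ use $0\to0\to-4\to1$. Derivatives are
then gained only over times at least $1/2$. So the left side is at most
$C\varepsilon_*(1+|\lambda|)^4e^{3\lambda^2/4}\norm\varphi_{0,\lambda}$ in
absolute value. By duality, the difference of the two laws of $\tilde X_1$ has
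a density $\delta$. Using both $\lambda$ and $-\lambda$, we find for integers
$j\ge0$ and $0\le\lambda\le1/\varrho$
\begin{equation}\label{eq:shell}
\int_{j\le|y|<j+1}\delta^2\le
C\varepsilon_*^2(1+\lambda)^8e^{3\lambda^2/2-2\lambda j}.
\end{equation}

For $f=f_0=0$, the variable $\tilde X_1$ is a centred Gaussian with variance in
$[1,2]$, plus an independent centred variable with variance at most $1$. Its
density satisfies $p_0\le1$ and, by Jensen's inequality,
$p_0(y)\ge ce^{-y^2/2}$. Let $p=p_0+\delta$. The divergence is the integral of
\[
p\ln(p/p_0)-p+p_0\le\min\big\{\delta^2/p_0,\ \delta^2+C(1+y^2)|\delta|\big\}.
\]
To see the second bound, note that the left side is at most $|\delta|$ if
$\delta\le0$, and at most
$\delta\ln(p/p_0)\le\delta(\delta+\ln(1/p_0))$ if $\delta>0$.

For $j\le1/\varrho$, use the first bound and \eqref{eq:shell} with
$\lambda=2j/3$. These values of $j$ contribute at most
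\[
C\varepsilon_*^2\sum_j(1+j)^8e^{-2j^2/3+(j+1)^2/2}\le C\varepsilon_*^2 .
\]
For $j>1/\varrho$, take $\lambda=1/\varrho$, so that \eqref{eq:shell} is at
most $C\varrho^{-8}e^{-j/(2\varrho)}$. By the second bound and Cauchy--Schwarz,
these values contribute at most $Ce^{-c/\varrho^2}$. Given $\mathcal B^c$, the
divergence is thus at most $C(\varepsilon_*^2+e^{-c/\varrho^2})$.

\subsubsection*{At least one large jump.}

On $\mathcal B$, let $\tau$ be the time of the last jump of $L^0$ in
$(0,\Delta]$, and let $Z$ be its size. Let $\mathscr G$ be generated by $W$,
$L^1$, the jump times of $L^0$ and its other jump sizes. Given $\mathscr G$,
the variable $Z$ has density $e^{-V}$, and
\[
X^0_\Delta=S+e^{-(\Delta-\tau)}Z,\qquad X_\Delta=S+e^{-(\Delta-\tau)}\Xi(Z),
\]
where the number $S$ and the smooth function $\Xi$ are
$\mathscr G$-measurable. Differentiating the flow gives
$\Xi'(Z)=\xi(X_{\tau^-})\mathcal E$. Here $\mathcal E$ is the Dol\'eans
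exponential, over $(\tau,\Delta]$, of the martingale
$\int\sigma'(X_t)dW_t+\int\xi'(X_{t^-})dL^1_t$.

Put $\bar\varepsilon=\varepsilon+\varepsilon_0$. The jumps of this martingale
are bounded by $C\varepsilon\varrho\le1/2$, and its predictable bracket is
bounded by $C\bar\varepsilon^2$. Condition on $L^0$ and on the path up to
$\tau$. Then $\mathcal E$ is positive with mean one, and $-\ln\mathcal E$ has
mean at most $C\bar\varepsilon^2$. Also $\xi-1-\ln\xi\le C\varepsilon^2$ and
$\PP(\mathcal B)\le\Lambda\Delta$. Hence
\begin{equation}\label{eq:jac}
\E\big[\one_{\mathcal B}\big(\Xi'(Z)-1-\ln\Xi'(Z)\big)\big]
\le C\Lambda\Delta\bar\varepsilon^2 .
\end{equation}
Next,
\[
X_\Delta-X_\Delta^0=\int_0^\Delta e^{-(\Delta-t)}
\big[(\sigma(X_t)-1)dW_t+(\xi(X_{t^-})-1)dL_t\big],
\]
so the It\^o isometry gives
\begin{equation}\label{eq:disp}
\E\big[\one_{\mathcal B}(\Xi(Z)-Z)^2\big]\le C\Delta\bar\varepsilon^2 .
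\end{equation}

Since $\Xi$ is increasing, a change of variables shows that the divergence
given $\mathscr G$ equals
\[
\E\big[V(\Xi(Z))-V(Z)-\ln\Xi'(Z)\mid\mathscr G\big].
\]
We have $V(\Xi)-V(Z)\le V'(Z)(\Xi-Z)+\kappa(\Xi-Z)^2/2$. Integration by parts
gives
\[
\E[V'(Z)(\Xi(Z)-Z)\mid\mathscr G]=\E[\Xi'(Z)-1\mid\mathscr G].
\]
All terms are integrable, by \eqref{eq:disp} and $|V'(z)|\le\kappa|z|$. By
\eqref{eq:jac} and \eqref{eq:disp}, the event $\mathcal B$ contributes at most
$C(\Lambda+\kappa)\Delta\bar\varepsilon^2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\beta>1$ and let $r$ be as in \eqref{eq:nun}. Consider any
$\nu=\nu_0+\nu_1\in\Lev$ of the form described in Section~\ref{sec:lower}, with
$v_1\le\Delta^{\gamma/2}$. Put $B=1+\Lambda+\kappa$. We show that, for both
norms,
\begin{equation}\label{eq:general}
\Risk(\nu)\gtrsim\frac{v_1^2}{B\Delta^\gamma}\,\psi(\Delta^\gamma,T).
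\end{equation}
With a small constant $c_2$, set
\[
D=\Big\lfloor T^{\frac1{2s+1}}\wedge(T\Delta^{-\gamma})^{\frac1{2\alpha+1}}\Big\rfloor,
\qquad\varepsilon^2=\frac{c_2D}{BT}.
\]
Then $D\to\infty$, $D\le T^{1/3}\le\Delta^{-1/2}$ and
$\Delta^\gamma D/T\asymp\psi(\Delta^\gamma,T)$. Fix a smooth $\varphi\ne0$
supported in $(0,1)$, whose derivatives of orders $0$ to
$8\vee\lceil\alpha\vee s\rceil$ are bounded by $1/2$. For each
Varshamov--Gilbert vector $w$, use \eqref{eq:alt} with $f_0=0$ and
\[
f_w(x)=\varepsilon\sum_{l=0}^{D-1}w(l)\,\varphi(Dx-l).
\]
Condition \eqref{eq:f} holds. The coefficients belong to $\Theta$, because
$\varepsilon D^s$ and $v_1\varepsilon D^\alpha$ are at most $\sqrt{c_2}$.

Let $\PP_w$ be the stationary law of the sample. Let $\mathbb Q_w$ be its law
when $X_0$ is uniform on $A$. Since $v_1^2r^4/\Delta^2\le\Delta$, the chain
rule and Proposition~\ref{prop:kl} give
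\[
\KL(\mathbb Q_w,\mathbb Q_0)\le CBT\varepsilon^2+Cne^{-c\Delta/r^2}\le Cc_2D+o(1).
\]
For small $c_2$, Fano's bound applies. Lemma~\ref{lem:design} gives
$\PP_w\ge c\,\mathbb Q_w$. So every test errs with probability at least $c$
under some $\PP_w$.

For $w\ne w'$, we have $|\sigma_w^2-\sigma_{w'}^2|\ge cv_1\varepsilon$ on at
least $D/8$ disjoint intervals of length $c/D$. Thus
$\norm{\sigma_w^2-\sigma^2_{w'}}\gtrsim v_1\varepsilon$. Since $D=o(J)$, these
intervals contain at least $cJ$ of the $I_i$. So the same separation holds for
$\norm\cdot_n$ on $\Omega_n$, and $\PP_w(\Omega_n^c)\lesssim1/n$. Given an
estimator, consider the test that selects the nearest $\sigma_w^2$. We conclude
that the risk is at least $cv_1^2\varepsilon^2$ for some $w$, which is
\eqref{eq:general}.

For $\nu^{(n)}$ we have $v_1^2=\Delta^\gamma$ and $B\le3$. This gives the term
$\psi(\Delta^\gamma,T)$.

For the term $n^{-\theta_\alpha}$, let $\beta\ge1$ and take $\nu=\mu_0$,
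$\nu_1=0$, $r=\Delta$ and $f=0$. Put the bumps in $f_0$, with
$D=\lfloor n^{1/(2\alpha+1)}\rfloor\le\Delta^{-1/2}$ and
$\varepsilon_0^2=c_2D/n$. The divergence is again at most $Cc_2D+o(1)$, and the
same argument gives the bound $c\varepsilon_0^2\asymp n^{-\theta_\alpha}$.
Finally, for $\beta=1$ we have $\Delta^\gamma/T=1/n$, so
$\psi(\Delta^\gamma,T)\le n^{-\theta_\alpha}$ and nothing more is needed. \qed

\subsection{Proof of Lemma \ref{lem:design}}

\subsubsection*{Time spent in an interval.}

For constants $R$ and $\lambda$ chosen below, define $H$ on $[0,\infty)$ by
$H(0)=0$ and
\[
H'(d)=(1+d)^{-1}\exp\big(-\lambda(d\wedge R)^{2-\beta}\big).
\]
This function is increasing and concave, and $H(d)\le\ln(1+d)$. By concavity,
for $d>0$ and $h\in\R$,
\[
H(|d+h|)-H(d)-hH'(d)\le2H'(d)(d+h)_-\le2H'(d)|h|^\beta d^{1-\beta}.
\]
For $x_0\in A$ put $H_{x_0}(x)=H(|x-x_0|)$. If $d=|x-x_0|\notin\{0,R\}$, it
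follows that
\[
\gen H_{x_0}(x)\le H'(d)\Big[b(x)\sgn(x-x_0)+Cd^{1-\beta}
-\frac{\lambda(2-\beta)}{2K}d^{1-\beta}\one_{d<R}\Big].
\]
First choose $R$ so that the bracket is at most $-c(1+d)$ for $d>R$. Then
choose $\lambda$ so that it is at most $-1$ for $d<R$. The right side is now at
most $-c$.

For an interval $I\subset A$, let $H_I=|I|^{-1}\int_IH_{x_0}dx_0$. Its
derivative is bounded by $1$ and Lipschitz, so It\^o's formula applies. The
corner of $H_{x_0}$ at $x_0$ contributes $2|I|^{-1}\one_I$ to $H_I''$. Hence
$\gen H_I\le-c+K|I|^{-1}\one_I$ almost everywhere, and
\begin{equation}\label{eq:ito}
H_I(X_t)\le H_I(X_0)-ct+\frac K{|I|}\int_0^t\one_I(X_u)du+M_t
\end{equation}
for a martingale $M$. Taking expectations under $\pi$ proves the first
assertion.

The continuous part of $M$ has bracket at most $Kt$. A jump $z$ of $L$ produces
a jump $h$ of $M$ with $|h|\le\ln(1+\sqrt K|z|)$. For $0<\vartheta\le1$,
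\[
e^{\vartheta h}-1-\vartheta h\le\vartheta^2(e^{|h|}-1-|h|)\le\vartheta^2Kz^2/2 .
\]
Thus $\E e^{\vartheta M_t}\le e^{K\vartheta^2t}$, and
$\PP(M_t>ct/4)\le e^{-c't}$. Also $\E e^{H_I(X_0)}\le\E(2+|X_0|)\le C$. Since
$H_I\ge0$, \eqref{eq:ito} yields
\begin{equation}\label{eq:occ}
\PP\Big(\int_0^{T/2}\one_I(X_u)du<cT|I|\Big)\le Ce^{-cT}.
\end{equation}

\subsubsection*{Probability of hitting a bin.}

We claim that, if $x\in A$ is within distance $\sqrt\Delta$ of $I_i$ and
$t\in[\Delta,3\Delta]$, then
\begin{equation}\label{eq:ball}
\PP_x(X_t\in I_i)\ge\frac c{J\sqrt\Delta}.
\end{equation}
Condition on the absence of jumps of $L$ larger than $\sqrt\Delta$ in absolute
value before time $t$. This event has probability at least $e^{-3}$. Then $L$
becomes a process $L'$, made of the compensated small jumps and of a drift
bounded by $\Delta^{-1/2}$. By Kunita's inequality, for all $p\ge2$ and
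predictable $g$,
\[
\Big\Vert\int_0^tg\,dL'\Big\Vert_{L^p}\le C_p\sqrt\Delta\,\sup_{u\le t}\norm{g_u}_{L^p},
\]
and the same holds for $W$. This gives first
$\norm{X_u-x}_{L^p}\le C_p\sqrt\Delta$ for $u\le t$. It then gives
$\norm{X_t-\bar X_t}_{L^p}\le C_p\Delta$, where
$\bar X_t=x+\sigma(x)W_t+\xi(x)L'_t$.

With probability at least $1/2$, $|L'_t|\le C\sqrt\Delta$. Since $W$ is
independent of $L'$, the variable $\bar X_t$ lies in the middle third of $I_i$
with probability at least $c/(J\sqrt\Delta)$. Moreover
\[
\PP\big(|X_t-\bar X_t|\ge1/(3J)\big)\le C_p(J\Delta)^p\le C_pn^{-p(a-1/2)},
\]
which is negligible for large $p$. This proves \eqref{eq:ball}.

\subsubsection*{Bound of $\PP(\Omega_n^c)$.}

Let $I\subset A$ be a closed interval of length $\sqrt\Delta$ containing $I_i$.
Let $\tau_1$ be the first time at which $X\in I$. Let $\tau_{j+1}$ be the first
such time not before $\tau_j+3\Delta$. The intervals $[\tau_j,\tau_j+3\Delta)$
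cover the time spent in $I$. By \eqref{eq:occ}, except with probability
$Ce^{-cT}$, we have $\tau_j\le T/2$ for all
$j\le j_0=\lfloor cn\sqrt\Delta\rfloor$.

Let $k_j$ be the even integer with
$k_j\Delta\in[\tau_j+\Delta,\tau_j+3\Delta)$. These integers are distinct. The
event $\{\tau_j=\infty\}\cup\{X_{k_j\Delta}\in I_i\}$ belongs to
$\F_{\tau_{j+1}}$. By \eqref{eq:ball} and the strong Markov property, its
probability given $\F_{\tau_j}$ is at least $c/(J\sqrt\Delta)$. Compare with a
binomial law: at least $c_0n/J$ of the first $j_0$ events occur, except with
probability $e^{-c\sqrt n}$. Summing over $i$, we obtain
$\PP(\Omega_n^c)\le CJ(e^{-cT}+e^{-c\sqrt n})\lesssim1/n$. \qed

\subsection{Proof of Lemma \ref{lem:vq}}

The bounds $q\le v\le1$ are clear, and $y^2\wedge|y|\le|y|^\beta$ gives
$v\le K\Delta^{1-\beta/2}$. The sets $\{|z|\le\sqrt\Delta\}$ and
$\{|z|>2\sqrt K\}$ each carry at most $1/4$ of $\int z^2\nu(dz)$. Therefore
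\[
q\ge\sqrt\Delta\int_{|z|>\sqrt\Delta}|z|\,\nu(dz)\ge\frac{\sqrt\Delta}{4\sqrt K}.
\]
Let $\vartheta=\gamma/3$. Then $\beta(1-\vartheta)+4\vartheta=2$ and
$\beta(1-\vartheta)+\vartheta\ge1$, so
\[
y^2\wedge|y|\le|y|^{\beta(1-\vartheta)}(y^4\wedge|y|)^\vartheta .
\]
H\"older's inequality gives
$v\le(K\Delta^{1-\beta/2})^{1-\vartheta}q^\vartheta$, and
$(1-\beta/2)(1-\vartheta)=\vartheta$. \qed

\subsection{Proof of Lemma \ref{lem:phi}}

Let $U_t=(X_{t\Delta}-x)/\sqrt\Delta$ for $t\le2$, where $X_0=x$. By
\eqref{eq:mom}, $|\phi_t-1|\lesssim|u|$. Let $U'_t$ be the same variable for the
solution started from $x'$ with the same noise. The coefficients are Lipschitz,
so $\E(U_t-U_t')^2\lesssim(x-x')^2$. This gives the Lipschitz bound on
$\phi_t$.

Write $Q=Q(x,u)$. By It\^o's formula,
$\partial_t\phi_t=\E[e^{iuU_t}Q(X_{t\Delta},u)]$. Hence
\begin{equation}\label{eq:duh}
e^{-tQ}\phi_t=1+\int_0^te^{-\tau Q}\,
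\E\big[e^{iuU_\tau}\big(Q(X_{\tau\Delta},u)-Q\big)\big]d\tau .
\end{equation}
We have $|\Psi''|\le1$, and $|\Psi'|\lesssim v$ on $[-\sqrt K,\sqrt K]$. It
follows that, for all $h\in\R$,
\[
Q(x+h,u)-Q=Q_1h+O\big(|u|(\sqrt\Delta|h|+h^2+v|h|^{s\wedge2})\big),
\]
where $Q_1=-\frac12u^2(\sigma^2)'(x)+u\Psi'(\xi(x)u)\xi'(x)=O(|u|)$. If $s=1$,
the second term of $Q_1$ is left out.

The variable
\[
\bar U_\tau=\big(b(x)\tau\Delta+\sigma(x)W_{\tau\Delta}+\xi(x)L_{\tau\Delta}\big)/\sqrt\Delta
\]
has characteristic function $e^{\tau Q}$, and
$\E(U_\tau-\bar U_\tau)^2\lesssim\Delta$. Since
$|Ue^{iuU}-\bar Ue^{iu\bar U}|\le|U-\bar U|(1+|\bar U|)$,
\[
\E[U_\tau e^{iuU_\tau}]=-i\tau(\partial_uQ)e^{\tau Q}+O(\sqrt\Delta).
\]
Substituting in \eqref{eq:duh}, we get
\[
e^{-tQ}\phi_t=1+t^2S+O\big(|u|(\Delta+v\Delta^{s/2})\big),\qquad
S=-\tfrac i2\sqrt\Delta\,Q_1\partial_uQ=O(|u|\sqrt\Delta).
\]
As $|\re Q|\le Ku^2$, this shows that $|\phi_t|\ge2c_1$. It also gives
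\[
\ln|\phi_t|=t\re Q+t^2\re S+O\big(|u|(\Delta+v\Delta^{s/2})\big).
\]
The term $\re S$ cancels in $2\ln|\phi_1|-\frac12\ln|\phi_2|$. \qed

\subsection{Proof of Lemma \ref{lem:Y}}

Fix $i$ and $t$. Write $\phi(u)=\phi_t(x_i,u)$ and
\[
M(u)=\frac1m\sum_{k\in\mathcal K_i}\big(e^{iuU_{k,t}}-\phi_t(X_{k\Delta},u)\big).
\]
The event $\{k\in\mathcal K_i\}$ belongs to $\F_{k\Delta}$, and $U_{k,t}$ is
$\F_{(k+2)\Delta}$-measurable. So the sum is a martingale along the even
indices. It has at most $m$ terms, each bounded by $2$ and with conditional
variance $O(u^2)$. Rosenthal's inequality gives $\E|M(u)|^4\lesssim u^2/m^2$.

On $\Omega_n$, Lemma~\ref{lem:phi} gives
$\hat\phi_t(x_i,u)=\phi(u)+M(u)+O(|u|/J)$. The function $\ell$ is Lipschitz on
$\mathbb C$. It has bounded second derivatives on the open disc of radius $c_1$
around $\phi(u)$. Hence
\[
\ell\big(\hat\phi_t(x_i,u)\big)=\ln|\phi(u)|+\re\frac{M(u)}{\phi(u)}
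+O\big(|M(u)|^2+|u|/J\big).
\]
The last term is $O(|u|/\sqrt n)$ in $L^2(\PP)$.

Insert this expansion in $Y_j$, and let $\zeta_j$ be the contribution of the
terms $\re(M/\phi)$. The other terms give \eqref{eq:reg}, up to three errors.
\begin{itemize}
\item The remainders above and in Lemma~\ref{lem:phi}, integrated against
$u^{-2}du$, give $O((n^{-1/2}+\Delta+v\Delta^{s/2})\ln n)$ in $L^2(\PP)$.
\item The missing range $|u|<1/n$ gives $O(1/n)$, since $|\re Q|\le Ku^2$.
\item Replacing $x_i$ by $x\in I_i$ gives $O(1/J)$, by \eqref{eq:F}.
\end{itemize}
Since $\Delta\le n^{-1/2}$, the bound on $\eta_j$ follows.

To study $\zeta_j$, let
\[
\Gamma(U)=\int_{1/n\le|u|\le1}\frac{\omega_j(u)}{u^2}\re\frac{e^{iuU}-1}{\phi(u)}\,du .
\]
Since $|1/\phi(u)-1|\lesssim|u|$,
\[
|\Gamma(U)|\lesssim\int_{-1}^1\Big(\frac{1-\cos uU}{u^2}+|U|\Big)du\lesssim|U| .
\]
On $I_i$ we have $\zeta_j=m^{-1}\sum_{k\in\mathcal K_i}d_k$, where $d_k$ is a
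fixed linear combination, over $t=1,2$, of the variables
$\Gamma(U_{k,t})-\E(\Gamma(U_{k,t})\mid\F_{k\Delta})$. By \eqref{eq:mom}, the
conditional second and fourth moments of $d_k$ are $O(1)$ and $O(1/\Delta)$.

Thus $\langle\zeta_j,\varphi\rangle$ is a martingale sum. Its conditional
variances add up to at most
\[
\frac Cm\sum_i\Big(\int_{I_i}\varphi\Big)^2\le\frac{C\norm\varphi^2}{mJ}.
\]
Its fourth moments add up to at most
\[
\frac C{\Delta m^3}\sum_i\Big(\int_{I_i}\varphi\Big)^4\le
\frac{C\norm\varphi^4_{L^4}}{\Delta(mJ)^3}.
\]
Since $mJ\asymp n$, orthogonality and Rosenthal's inequality give the two
bounds. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The event $\Omega_n^c$ contributes $O(1/n)$ to the risk. Let $h=F_2(\xi)/q$.
Its Lipschitz constant is $O(1)$, and $\Phi(h)=F_1(\xi)$. Put
\[
\hat h=\Pi_3Y_2/q,\qquad g=\Pi_3h-h+\Pi_3\zeta_2/q .
\]
On $\Omega_n$ we have $\hat h=h+g+\Pi_3\eta_2/q$. Therefore
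\begin{equation}\label{eq:lin}
|\Phi(\hat h)-\Phi(h)-\Phi'(h)g|\lesssim vg^2+(v/q)|\Pi_3\eta_2| .
\end{equation}

\subsubsection*{The quadratic term.}

For fixed $x$, $\Pi_3\zeta_2(x)=\langle\zeta_2,\varphi_x\rangle$, where
$\varphi_x$ is $O(D_3)$ and is supported in one cell. By Lemma~\ref{lem:Y},
\[
\E\norm{g^2}^2\lesssim D_3^{-4}+\frac{D_3^2}{N^2}+\frac{D_3^3}{N^2T}\lesssim\frac1N .
\]

\subsubsection*{The linear term.}

Let $w$ be constant on each of the $D_3$ cells. Since $D_2\le D_3$,
multiplication by $w$ maps the range of $\Pi_2$ into that of $\Pi_3$. Hence
$\Pi_2[w(\Pi_3h-h)]=0$. Choose $w$ within $Cv/D_3$ of $\Phi'(h)$. Then
\[
\norm{\Pi_2[\Phi'(h)(\Pi_3h-h)]}^2\lesssim v^2D_3^{-4}\lesssim v^2/N .
\]
If $(\varphi_l)$ is an orthonormal basis of the range of $\Pi_2$,
Lemma~\ref{lem:Y} gives
\[
\E\norm{\Pi_2[\Phi'(h)\Pi_3\zeta_2/q]}^2
=q^{-2}\sum_l\E\langle\zeta_2,\Pi_3(\Phi'(h)\varphi_l)\rangle^2
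\lesssim\frac{v^2D_2}N .
\]

\subsubsection*{Bound of the risk.}

On $\Omega_n$,
\begin{align*}
\hat\sigma^2-\sigma^2={}&(\Pi_1\sigma^2-\sigma^2)+(\Pi_1-\Pi_2)F_1(\xi)\\
&+\Pi_1(\zeta_1+\eta_1)-\Pi_2[\Phi(\hat h)-\Phi(h)].
\end{align*}
By \eqref{eq:F}, $\norm{F_1(\xi)}_{C^s}\lesssim v$. Taylor approximation on
each cell, \eqref{eq:lin} and the bounds above give
\begin{align*}
\E\norm{\hat\sigma^2-\sigma^2}^2\lesssim{}&D_1^{-2\alpha}+\frac{D_1}n
+v^2D_2^{-2s}\one_{D_2<D_1}+\frac{v^2D_2}N\\
&+\frac{v^2}N\ln^2n+\frac{v^4}{q^2}\Delta^s\ln^2n .
\end{align*}
In both cases of the definition of $(D_1,D_2)$, we have
$v^2D_2/N\asymp\psi(v^2,N)$, and the first line is
$O(n^{-\theta_\alpha}+\psi(v^2,N))$. By Lemma~\ref{lem:vq}, $N\gtrsim T$. So
$D_2$ exceeds a positive power of $n$, and the term $(v^2/N)\ln^2n$ is
absorbed. If $s\ge2$, then $v^2\Delta^s\le1/n$ and the last term is absorbed
too. \qed

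\subsection{Proof of Theorem \ref{thm:main}}

Only the upper bound remains. Let $p\in\{1,\theta_s\}$, so that
$p\ge\gamma/3$. By Lemma~\ref{lem:vq},
\[
v^2N^{-p}\lesssim\Delta^{2\gamma/3}q^{2\gamma/3-2p}n^{-p}
\lesssim\Delta^{\gamma-p}n^{-p}=\Delta^\gamma T^{-p}.
\]
Hence $\psi(v^2,N)\lesssim\psi(\Delta^\gamma,T)$. In the same way,
$v^4/q^2\lesssim\Delta^{4\gamma/3}q^{4\gamma/3-2}\lesssim\Delta^{2\gamma-1}$.
The last term of Theorem~\ref{thm:upper} is therefore at most
\[
C\,\frac{\Delta^\gamma}T\,n^{1-a(s+\gamma)}\ln^2n\lesssim\frac{\Delta^\gamma}T
\le\psi(\Delta^\gamma,T).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

\subsubsection*{Construction of $\nu^*$.}

Let $\mu$ be a law with a smooth even density supported in
$\{1/2\le|z|\le1\}$. Let $\mu^{(r)}$ be its image by $z\mapsto rz$. For
integers $n_1<n_2<\cdots$ chosen below, set $r_j=n_j^{-3a/(8-2\beta)}$ and
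\[
\nu^*=\Lambda_0\mu_0+\sum_{j\ge1}2^{-j}r_j^{-\beta}\mu^{(r_j)},
\]
where $\Lambda_0$ is fixed by $\int z^2\nu^*(dz)=1$. If $n_1$ is large, then
$\Lambda_0\in[1/2,1]$ and $\nu^*\in\Lev$.

For $n=n_j$, let $\nu_1$ be the sum of the terms of index at least $j$, and let
$\nu_0=\nu^*-\nu_1$. Then $\nu_1$ is carried by $[-r_j,r_j]$, and
\[
2^{-j-2}\Delta^{\gamma/2}\le v_1\le\Delta^{\gamma/2}.
\]
The density of $\nu_0$ is smooth, even and positive, and it is Gaussian outside
$[-1,1]$. So $1+\Lambda+\kappa\le B_j$, where $B_j$ depends only on
$n_1,\dots,n_{j-1}$ and not on $\Lambda_0\in[1/2,1]$. By \eqref{eq:general},
for $n=n_j$,
\[
\Risk(\nu^*)\ge c\,4^{-j}B_j^{-1}\psi(\Delta^\gamma,T).
\]
Choose $n_j$ recursively, so large that $\ln n_j\ge4^jB_j/c$ and
$r_j\le e^{-j^2}$. The first condition gives the lower bound. The second gives
$\int_{-1}^1|z|^{\beta'}\nu^*(dz)=\infty$ for all $\beta'<\beta$, so the index
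is $\beta$.

\subsubsection*{Existence of a good subsequence.}

Fix $\nu$, and regard $v$ and $q$ as functions of a continuous variable
$\Delta$. The integrands of $v(\Delta)$ and $v(\Delta/4)$ agree for
$|z|\le\sqrt\Delta/2$. For larger $|z|$, the integrand of $v(\Delta)$ is at
most four times that of $q(\Delta)$. Thus
\[
0\le v(\Delta)-v(\Delta/4)\le4q(\Delta).
\]
If $q/v$ tended to $0$ as $\Delta\to0$, then $v(\Delta/4)/v(\Delta)$ would tend
to $1$. This contradicts $0<v(\Delta)\le K\Delta^{1-\beta/2}$. So $v/q$ is
bounded along some sequence $\Delta\to0$.

Multiplying $\Delta$ by a number in $[1/2,2]$ changes $v$ and $q$ by a factor
of at most $2$. The sequence can therefore be taken among the values $n^{-a}$.
Along it, $\psi(v^2,N)\le(v^2/N)^{\theta_\alpha}$ is bounded by a multiple of
$n^{-\theta_\alpha}$, and Theorem~\ref{thm:upper} applies. \qed

\end{document}
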